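\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\bb{\bar b}
\def\Hb{\bar H}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Optimal quarantine in a cholera model can require\\
arbitrarily many campaigns on a fixed horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the SIQRB cholera model of Lemos-Pai\~ao, Silva and Torres, in which a quarantine effort $u\in[0,1]$ costs $Wu^2/2$. The policy they computed is a single campaign: full quarantine followed by gradual release. We show that no general theorem can guarantee this shape, even approximately. For any positive values of the clinical and bacterial constants, we construct an open set of positive parameters, initial states and horizons with the following properties. For small $W>0$, every optimal control alternates between full quarantine and no quarantine a number of times of exact order $\log(1/W)$. For $W=0$, every optimal control alternates infinitely often. The set can also be chosen so that, for small $W\ge0$, every nonincreasing control costs at least a prescribed multiple of the optimum. The construction uses a small ingestion rate, much smaller rates of natural death and waning immunity, and suitably tuned recruitment, initial state and horizon. For arbitrary positive data, the number of alternations is $O(W^{-1/4})$ as $W\to0$.

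\medskip
\noindent{\bf Keywords:} SIQRB cholera model, quarantine, optimal control, Fuller phenomenon, quadratic regularization, lower bounds.

\medskip
\noindent{\bf Mathematics Subject Classification 2020:} 49K15, 49N60, 92D30.
\end{abstract}

\section{Introduction}

Cholera spreads mainly through contaminated water. Two features of this route matter for control. Isolating a patient does not act at once on transmission, because the bacteria already shed remain in the environment. In addition, the risk of infection saturates as the bacterial concentration grows.

Models with an aquatic reservoir go back to \cite{Capasso,Codeco}, and optimal interventions against cholera were computed in \cite{Neilan}. In \cite{LST}, Lemos-Pai\~ao, Silva and Torres introduced a SIQRB (Susceptible--Infectious--Quarantined--Recovered--Bacteria) model and minimized the sum of the infectious population, the bacterial concentration and a quadratic cost of quarantine. For the 2010 outbreak in Artibonite, Haiti, their computed control is maximal for about 87 days and then decreases. They single out the time at which release may begin as the practical information given by the model. Later versions add vaccination \cite{Yemen}, or an incubation delay and a linear control cost \cite{Delay}.

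We ask how far this description of the optimal policy extends. Is there always a single release time? If not, is the number of campaigns bounded once the epidemic and the horizon are fixed? Is a nonincreasing policy at least within a universal factor of the optimum? Theorem~\ref{thm:main} answers all three questions in the negative, for the model and cost of \cite{LST}. On an open set of data, with slow ingestion and much slower natural death and waning, the number of campaigns has exact order $\log(1/W)$ as the cost weight $W$ tends to zero. These are not the Artibonite data, and we do not dispute the computation in \cite{LST}.

The mechanism is the following. It can pay to allow some early infections, since they postpone a later outbreak. By saturation, the cheapest way to obtain them is to hold the bacterial concentration nearly constant. Quarantine acts only on the second derivative of that concentration, and leaving the constant level in an optimal way forces oscillations.

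Infinitely many optimal switchings were discovered by Fuller \cite{Fuller}. The local theory is due to Kupka \cite{Kupka} and to Zelikin and Borisov \cite{ZB}, and we borrow the weighted scaling used in that theory. The closest biomedical work known to us is \cite{LS}, where adding pharmacokinetics to a tumor model raises the order of a singular arc and leads to chattering. Regularization of chattering by a total variation penalty is studied in \cite{CGPT}. Delayed isolation is known to occur in time-optimal SIR problems \cite{Bolzoni}. Our choice of horizon uses the classical entry--exit relation of slow--fast systems \cite{DMS}, which was applied to epidemics in \cite{JKPS}. We add two things. The first is a global estimate that forces \emph{every minimizer} for our data into the Fuller regime, although the problem has no state or terminal constraint. The second is a two-sided count of the oscillations that survive a quadratic control cost. We are not aware of earlier results of either kind for cholera models.

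Section~\ref{sec:model} recalls the model and states the main theorem. In Section~\ref{sec:analysis} we construct the data and prove matching bounds for the optimal cost. Section~\ref{sec:ocp} analyzes the optimality system and completes the proof. Conclusions are drawn in Section~\ref{sec:conc}.

\section{Model formulation}
\label{sec:model}

The controlled model of \cite{LST} for $X=(S,I,Q,R,B)$ is
\begin{equation}
\label{model}
\begin{cases}
S'=\Lambda-\dfrac{\beta B}{\kappa+B}S+\omega R-\mu S,\\[2mm]
I'=\dfrac{\beta B}{\kappa+B}S-(\delta u+\alpha_1+\mu)I,\\[2mm]
Q'=\delta uI-(\varepsilon+\alpha_2+\mu)Q,\\
R'=\varepsilon Q-(\omega+\mu)R,\\
B'=\eta I-dB.
\end{cases}
\end{equation}
Here $\Lambda$, $\mu$, $\beta$ and $\omega$ are the rates of recruitment, natural death, ingestion and waning. The seven clinical and bacterial constants are the half saturation constant $\kappa$, the quarantine rate $\delta$, the recovery rate $\varepsilon$, the disease-related death rates $\alpha_1,\alpha_2$, the shedding rate $\eta$ and the bacterial death rate $d$. A control is a measurable function $u:[0,T]\to[0,1]$. It is \emph{optimal} if it is a global minimizer of
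\[
J_W(u)=\int_0^T\Big(I+B+\frac W2u^2\Big)dt .
\]
We allow $W\geq0$. The \emph{data} $p\in\mathbb R^{17}$ are the eleven parameters, $X(0)$ and $T$. All of them are positive, except that $\mu$, $\omega$, $Q(0)$ and $R(0)$ may vanish in the proofs.

Solutions are nonnegative and bounded uniformly in $u$, and $I$ is bounded away from zero. Since \eqref{model} is affine in $u$, convergence of the data and weak-$*$ convergence of the controls imply uniform convergence of the states. In particular, optimal controls exist \cite{Cesari}. We do not need them to be unique.

An interval of positive length is \emph{full} if $u=1$ a.e.\ on it, and \emph{idle} if $u=0$ a.e.\ on it. The \emph{number of campaigns} $\cN(u)$ is the supremum of all $n$ for which there are $2n$ disjoint intervals that, from left to right, are full, idle, \dots, full, idle.

\begin{theorem}[Number of optimal campaigns]
\label{thm:main}
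Fix positive $\kappa,\delta,\varepsilon,\alpha_1,\alpha_2,\eta,d$, and let $L>1$. There are an open set $\mathcal P\subset(0,\infty)^{17}$, containing data with these seven values, and constants $c,C>0$ and $W_0\in(0,1)$, such that the following hold for all $p\in\mathcal P$.
\begin{enumerate}
\item[(a)] If $0<W\le W_0$, then every optimal control satisfies
\[
c\log(1/W)\le\cN(u)\le C\log(1/W).
\]
\item[(b)] If $W=0$, then every optimal control satisfies $\cN(u)=\infty$.
\item[(c)] If $0\le W\le W_0$, then every nonincreasing control satisfies $J_W(u)\ge L\min J_W$.
\end{enumerate}
Moreover, $X(0)$ lies in the invariant region of \cite{LST}, that is, $S+I+Q+R\le\Lambda/\mu$ and $B\le\Lambda\eta/(\mu d)$ at $t=0$.
\end{theorem}

The seven constants may, for instance, be those of Table~1 in \cite{LST}. Part (c) covers permanent full quarantine and every policy of full quarantine followed by gradual release.

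\section{Model analysis}
\label{sec:analysis}

In this section $W=0$ and $\mu=\omega=Q(0)=R(0)=0$. Positive values are restored in Section~\ref{sec:proof}.

\subsection{Choice of the data}

Put
\[
s=\frac{\beta\eta S}{\kappa d},\quad i=\frac{\eta I}{\kappa d},\quad b=\frac B\kappa,\quad
\ell=\frac{\eta\Lambda}{\kappa d},\quad f(b)=\frac b{1+b},\quad m=\alpha_1+\delta u,\quad M=\alpha_1+\delta .
\]
Then $m\in[\alpha_1,M]$ and
\begin{gather}
\label{red}
s'=\beta(\ell-sf(b)),\qquad i'=sf(b)-mi,\qquad b'=d(i-b),\\
\label{J0}
J_0=\kappa\Big(1+\frac d\eta\Big)\int_0^Tb\,dt+\frac\kappa\eta\big(b(T)-b(0)\big).
\end{gather}
For $s>0$, let $r(s)$ be the larger root of $(r+M)(r+d)=sd$. This is the growth rate of a small outbreak under full quarantine. It is smooth, with $r'>0$ and $r(M)=0$. Set $k(s)=(r(s)+M)/d>0$.

Given a small number $\bb>0$, let
\[
s_0=M-\bb^{3/2},\qquad \Gamma(s)=\int_{s_0}^sr(\sigma)\,d\sigma,
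\]
and let $s_1>M$ be the second zero of the convex function $\Gamma$. With $r_0=r(s_0)<0$ and $r_1=r(s_1)>0$, define
\begin{gather*}
P=\frac{\bb^2}{|r_0|},\qquad \Hb=Pr_1,\qquad \ell=\frac{s_0(\Hb+\bb^2)}{(1+\bb)^2},\\
\Theta(s)=\frac{Ps\,(r_1-r(s))}{\ell},\qquad \xi(s)=\frac{r(s)-r_0}{|r_0|}.
\end{gather*}
This determines $\Lambda$. Note that $\Theta(s_0)=(1+\bb)^2$ and $\Theta(s_1)=0$.

\begin{lemma}
\label{lem:const}
If $\bb$ is small enough, then:
\begin{enumerate}
\item[(i)] $\bb\le1/50$, $r_1<d$ and $(2d+1)P\le\min\{1/40,1/(3L)\}$;
\item[(ii)] $\Theta(s)\le(1+\bb)^2-\frac25\xi(s)$ on $[s_0,s_1]$;
\item[(iii)] the set
\[
\Sigma=\big\{(s,b)\in[s_0,s_1]\times[0,\infty):\ \ell(1+b)^2/s-b^2=\Hb\big\}
\]
is compact and contains $(s_0,\bb)$, and on it $b>0$ and $\alpha_1<s/(1+b)<M$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\bb\to0$, we have $s_1-M\sim\bb^{3/2}$ and $r_1\sim|r_0|\sim r'(M)\bb^{3/2}$. Hence $P\to0$, $\Hb\sim\bb^2$ and $\ell\sim2M\bb^2$, which gives (i). Part (ii) follows from
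\[
\frac{\Theta'(s)}{\xi'(s)}=-\frac{\bb^2}{\ell}\Big(s-\frac{r_1-r(s)}{r'(s)}\Big)\longrightarrow-\frac12
\quad\text{uniformly on }[s_0,s_1].
\]
The definition of $\ell$ gives $(s_0,\bb)\in\Sigma$. On the closed set $\Sigma$ we have $f(b)^2\le\ell/s$, so $b\to0$ uniformly. Then $b^2=\ell(1+b)^2/s-\Hb\sim\bb^2$, and $s/(1+b)=M-M\bb+o(\bb)$.
\end{proof}

Fix such a $\bb$. For $\beta>0$, we complete the data, denoted by $p_\beta$, with
\[
(s,i,b)(0)=(s_0,\bb,\bb),\qquad T=T_0+\Delta,\qquad T_0=\frac{s_1-s_0}{\beta\ell},\qquad \Delta=\beta^{-1/2}.
\]
In the rest of this section $\beta$ is small, and $c,C$ denote positive constants independent of $\beta$ and of the control.

For every control, $0<s(t)\le\bar s(t):=s_0+\beta\ell t\le s_1+\ell\sqrt\beta$. Since $m\ge\alpha_1$, it follows that $0<i,b\le C$, so $s,i,b$ are uniformly Lipschitz. The equation
\begin{equation}
\label{ratio}
(i/b)'=\frac s{1+b}+(d-m)(i/b)-d\,(i/b)^2
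\end{equation}
gives $i/b\le C$, and hence $|b'/b|\le C$. Finally, $Z=i+k(s)b$ satisfies
\begin{equation}
\label{Z}
Z'=r(s)Z+(M-m)i-sbf(b)+k'(s)s'b,
\end{equation}
because $s=k(r+d)$ and $f(b)=b-bf(b)$.

\subsection{An upper bound for the cost}

\begin{lemma}
\label{lem:upper}
Every optimal control for $p_\beta$ satisfies $\int_0^Tb\,dt\le\Hb\Delta+C$.
\end{lemma}

\begin{proof}
By \eqref{J0}, it is enough to find one control with this property. Let $\tau=\Hb\Delta/\bb$. On $[0,\tau]$, take $m=s/(1+\bb)$, which keeps $i=b=\bb$. This choice is admissible by Lemma~\ref{lem:const}(iii), since $s=s_0+O(\sqrt\beta)$ there. On $[\tau,T]$, take $m=M$. Then $s(t)\le\tilde s(t):=s(\tau)+\beta\ell(t-\tau)$, and
\[
s(\tau)=s_0+\beta\big(\ell-s_0f(\bb)\big)\tau+O(\beta),\qquad
\tilde s(T)=s_1+\beta\big(\ell\Delta-s_0f(\bb)\tau\big)+O(\beta).
\]
Consider the convex function
\[
U(t)=\int_\tau^tr(\tilde s(\sigma))\,d\sigma=\frac{\Gamma(\tilde s(t))-\Gamma(s(\tau))}{\beta\ell}.
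\]
Expanding $\Gamma$ at $s_0$ and $s_1$, we obtain
\[
PU(T)=\Hb\Delta-\big(\Theta(s_0)f(\bb)-\bb^2\big)\tau+O(1)=\Hb\Delta-\bb\tau+O(1)=O(1).
\]
Also $U(\tau)=0$, $U\le-c/\beta$ at the time when $\tilde s=M$, and $T\le C/\beta$. By convexity,
\[
U(t)\le C-c\min\{t-\tau,T-t\}.
\]
The function $\tilde Z=i+k(\tilde s)b$ satisfies $\tilde Z'\le(r(\tilde s)+C\beta)\tilde Z$ on $[\tau,T]$. Thus $b\le Ce^{U}$ there, and $\int_\tau^Tb\,dt\le C$. The interval $[0,\tau]$ contributes $\bb\tau=\Hb\Delta$.
\end{proof}

\subsection{Lower bounds for the cost}

Call a control \emph{moderate} if $\int_0^Tb\,dt\le3L\Hb\Delta$. Optimal controls are moderate by Lemma~\ref{lem:upper}. For a moderate control, \eqref{red} gives
\begin{equation}
\label{sbar}
\bar s(t)-C\sqrt\beta\le s(t)\le\bar s(t).
\end{equation}
Since $sb/Z\le s/k=r+d\le2d$, equation \eqref{Z} yields
\begin{equation}
\label{logZ}
Z'/Z\ge r(s)+(M-m)\,i/Z-2df(b)-C\beta .
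\end{equation}
The concave function $G(s)=P[r_1(s-s_0)-\Gamma(s)]/(\beta\ell)$ vanishes at $s_0$ and has maximum $G(s_1)=\Hb T_0$. Along \eqref{red}, its time derivative is $\Hb-Pr(s)-\Theta(s)f(b)$. Therefore
\begin{equation}
\label{budget}
\int_0^T\big(Pr(s)+\Theta(s)f(b)\big)dt\ge\Hb\Delta .
\end{equation}
The next estimate matches Lemma~\ref{lem:upper} up to a constant, and it shows where the cost is incurred.

\begin{proposition}[Lower bound with a remainder]
\label{prop:lower}
Let $q=(s-s_0)^2+(b-\bb)^2$. Every moderate control satisfies
\[
\int_0^Tb\,dt\ge\Hb\Delta+c\int_0^Tbq\,dt-C .
\]
\end{proposition}

\begin{proof}
Define $s_2\in(s_0,M)$ by $\xi(s_2)=1/4$, and $t_2$ by $\bar s(t_2)=s_2$. For a constant $\zeta>0$ chosen below, let $\chi=\min\{1,Z/\zeta\}$ on $[0,t_2]$ and $\chi=0$ on $(t_2,T]$. Since $Z\le C$ and $Z(0)\ge c$,
\[
\int_0^T(1-\chi)\frac{Z'}Z\,dt
=\log\frac{Z(T)}{Z(0)}-\int_{Z(0)}^{Z(t_2)}\min\Big\{\frac1\sigma,\frac1\zeta\Big\}d\sigma\le C+\frac C\zeta .
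\]
Combining this with \eqref{logZ} and \eqref{budget}, we find
\begin{equation}
\label{D}
\int_0^TD\,dt\le\int_0^Tb\,dt-\Hb\Delta+C+\frac C\zeta,
\end{equation}
where
\[
D=b-\Theta(s)f(b)-\chi Pr(s)-2dP(1-\chi)f(b).
\]
We claim that $D\ge cbq-C(s_0-s)_+$. Recall that $b$ and $q$ are bounded.

\emph{Case 1: $t>t_2$.} Lemma~\ref{lem:const} gives $\Theta\le1.02^2-0.1<0.95$ on $[s_2,s_1]$. By \eqref{sbar}, $\Theta(s(t))\le0.95$ for small $\beta$. As $2dP\le1/40$, we get $D\ge b/40$.

\emph{Case 2: $t\le t_2$ and $Z<\zeta$.} Here $s\le s_2$, so $-Pr(s)\ge\frac34\bb^2$. Thus $D\ge\frac34\bb^2k(s)b/\zeta-Cb$, with $C$ independent of $\zeta$. We fix $\zeta$, independently of $\beta$, so small that $D\ge b$.

\emph{Case 3: $t\le t_2$ and $Z\ge\zeta$.} Now $\chi=1$, and a direct computation gives
\[
D=\frac{(b-\bb)^2}{1+b}+\big(\Theta(s_0)-\Theta(s)\big)f(b)-\bb^2\xi(s).
\]
If $s<s_0$, the last two terms are $O(s_0-s)$, and the claim follows. Suppose that $s\ge s_0$, so that $c(s-s_0)\le\xi\le1/4$. If $b\ge\bb/3$, then $f(b)\ge\bb/4$, and by Lemma~\ref{lem:const} the last two terms add up to at least $(\bb/10-\bb^2)\xi\ge\bb^2\xi$. If $b<\bb/3$, then $D\ge\frac49\bb^2/1.01-\frac14\bb^2\ge\bb^2/10$. This proves the claim.

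By \eqref{sbar}, $(s_0-s)_+$ is at most $C\sqrt\beta$ and vanishes for $t\ge C\Delta$. Its integral is therefore bounded, and \eqref{D} gives the result.
\end{proof}

\begin{lemma}
\label{lem:plateau}
For each optimal control for $p_\beta$ there is an interval $\cI\subset[0,T-1]$ of length one such that
\[
\max_{\cI}\big|(s,i,b)-(s_0,\bb,\bb)\big|\to0\quad\text{as }\beta\to0,
\]
uniformly over optimal controls.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:upper} and Proposition~\ref{prop:lower} give $\int_0^Tbq\le C$ and $\int_0^Tb\ge\Hb\Delta-C$. Hence one of the intervals $\cI=[n,n+1]\subset[0,T-1]$, $n\in\mathbb Z$, satisfies $\int_\cI bq\le(C/\Delta)\int_\cI b$. Since $|b'/b|\le C$, we have $\max_\cI b\le C\min_\cI b$, and so $\int_\cI q\le C/\Delta$. The Lipschitz bounds give $(s,b)\to(s_0,\bb)$ uniformly on $\cI$. The function $i-b=b'/d$ is uniformly Lipschitz and its integrals over subintervals of $\cI$ tend to zero. Hence it also tends to zero uniformly.
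\end{proof}

\begin{proposition}[Nonincreasing controls]
\label{prop:mono}
For small $\beta$, every nonincreasing control for $p_\beta$ satisfies $J_0(u)\ge2L\min J_0$.
\end{proposition}

\begin{proof}
By \eqref{J0} and Lemma~\ref{lem:upper}, it suffices to prove $\int_0^Tb\ge3L\Hb\Delta-C$. We may thus assume that $u$ is moderate. Integrating \eqref{logZ} and using \eqref{budget}, we get
\begin{equation}
\label{mono}
\Hb\Delta+P\int_0^T(M-m)\frac iZ\,dt\le C+\int_0^T\big(\Theta(s)+2dP\big)f(b)\,dt .
\end{equation}
By \eqref{ratio} and \eqref{sbar}, $i/b\ge c$, so $i/Z\ge c$. Hence $\int_0^T(M-m)\le C\Delta$.

Choose $s_3\in(M,s_1)$ with $\Theta\le P/2$ on $[s_3,s_1]$, and define $t_3$ by $\bar s(t_3)=s_3$. Since $M-m$ is nondecreasing and $T-t_3\ge c/\beta$, we have $M-m\le C\sqrt\beta$ on $[0,t_3]$. On this interval, \eqref{Z} and the convexity of $\Gamma$ give
\[
\log\frac{Z(t)}{Z(0)}\le\frac{\Gamma(\bar s(t))}{\beta\ell}+C\sqrt\beta\,t
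\le\Big(\frac{\Gamma(s_3)}{s_3-s_0}+C\sqrt\beta\Big)t\le-ct .
\]
Thus $\int_0^{t_3}b\le C$. On $[t_3,T]$ we have $\Theta(s)\le P$, by \eqref{sbar}. Now \eqref{mono} yields $\Hb\Delta\le C+(2d+1)P\int_0^Tb$, and Lemma~\ref{lem:const}(i) completes the proof.
\end{proof}

\section{Optimal control problem}
\label{sec:ocp}

\subsection{The switching function}

We return to general data and $W\ge0$. The final state is free, so the Pontryagin Maximum Principle \cite{Pontryagin} holds in normal form. As in \cite{LST}, each optimal control has an adjoint vector with $\lambda(T)=0$ and
\begin{equation}
\label{adj}
\begin{cases}
\lambda_1'=(\lambda_1-\lambda_2)\beta B/(\kappa+B)+\mu\lambda_1,\\
\lambda_2'=-1+(\alpha_1+\mu)\lambda_2+\delta u(\lambda_2-\lambda_3)-\eta\lambda_5,\\
\lambda_3'=(\varepsilon+\alpha_2+\mu)\lambda_3-\varepsilon\lambda_4,\\
\lambda_4'=(\omega+\mu)\lambda_4-\omega\lambda_1,\\
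\lambda_5'=-1+(\lambda_1-\lambda_2)\beta\kappa S/(\kappa+B)^2+d\lambda_5 .
\end{cases}
\end{equation}
The Hamiltonian $I+B+Wu^2/2+\lambda\cdot X'$ is minimized by $u(t)$ for a.e.\ $t$, and its minimum is constant in time. We call $Y=(X,\lambda)$ an \emph{optimal extremal}. Put
\[
\nu=\frac d{d+\eta},\qquad \varphi_0=\nu(\lambda_2-\lambda_3),\qquad g=\frac\nu{\delta I}.
\]
For $W>0$ the control has the continuous representative
\begin{equation}
\label{clip}
u=\min\big\{1,\max\{0,\varphi_0/(Wg)\}\big\}.
\end{equation}
For $W=0$ we have, almost everywhere, $u=1$ where $\varphi_0>0$ and $u=0$ where $\varphi_0<0$.

Write \eqref{model} and \eqref{adj} as $Y'=F_0(Y)+uF_1(Y)$, and let the vector fields $F_0,F_1$ act on functions by differentiation. The only nonzero components of $F_1$ are those of $I$, $Q$ and $\lambda_2$. Define
\[
\varphi_1=\nu\big(-1-\eta\lambda_5+(\alpha_1-\alpha_2-\varepsilon)\lambda_3+\varepsilon\lambda_4\big),\qquad
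\varphi_2=F_0\varphi_1,\qquad\varphi_3=F_0\varphi_2 .
\]
The function $\varphi_2$ depends only on $S$, $B$ and $\lambda$. With $\vartheta=\delta\eta\beta\kappa S/(\kappa+B)^2$ and $\gamma=-F_1\varphi_3$, we obtain
\begin{equation}
\label{chain}
\varphi_0'=\varphi_1+(\delta u+\alpha_1+\mu)\varphi_0,\quad
\varphi_1'=\varphi_2,\quad
\varphi_2'=\varphi_3+u\vartheta\varphi_0,\quad
\varphi_3'=F_0\varphi_3-\gamma u .
\end{equation}
We measure $\varphi=(\varphi_0,\dots,\varphi_3)$ by $\|\varphi\|=\max_j|\varphi_j|^{1/(4-j)}$. Note that $\varphi_1(T)=-\nu$.

\begin{lemma}
\label{lem:zeros}
For each $K'>0$ there are $l_0,C>0$ with the following property. Let $\delta+\alpha_1+\mu$, $\vartheta$ and $|\varphi_3'|$ be at most $K'$ on a compact interval of length $l\le l_0$. If $\varphi_0$ has four zeros in that interval, then $\|\varphi\|\le Cl$ on it.
\end{lemma}

\begin{proof}
Let $N_j$ be the maximum of $|\varphi_j|$ on the interval. Rolle's theorem, with an integrating factor in the first equation of \eqref{chain}, gives three zeros of $\varphi_1$ and two zeros of $\varphi_2$. Integrating $\varphi_2'$ between the latter gives $\min|\varphi_3|\le K'N_0$. Therefore
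\[
N_3\le K'(N_0+l),\quad N_2\le l(N_3+K'N_0),\quad N_1\le lN_2,\quad N_0\le l(N_1+K'N_0).
\]
For small $l$, these inequalities imply $N_j\le Cl^{4-j}$.
\end{proof}

To bound $\cN(u)$ from above when $W>0$, take any family of intervals as in its definition and choose one point, called a \emph{mark}, in each full interval. At a mark, $\varphi_0\ge Wg>0$. Between two marks, $\varphi_0$ has a zero.

\begin{proposition}[A bound for all data]
\label{prop:all}
For any data $p$ there is $C$ such that, for all $W>0$, every optimal control satisfies $\cN(u)\le C(1+W^{-1/4})$.
\end{proposition}

\begin{proof}
The states and adjoints are bounded independently of $u$ and $W$. By Lemma~\ref{lem:zeros}, an interval of length $l\le l_0$ can contain five marks only if $W\le Cl^4$.
\end{proof}

\subsection{Local analysis}

Where $\gamma\ne0$, let $v=(F_0\varphi_3)/\gamma$. Given $K>2$, we say that $(Y,p)$ is \emph{$K$-regular} if
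\[
\tfrac1K<\gamma,\,g<K,\qquad \tfrac1K<v<1-\tfrac1K,\qquad
\max\big\{\delta+\alpha_1+\mu,\ \vartheta,\ |F_0(gv)|+|F_1(gv)|\big\}<K .
\]
This is an open condition. A time or an interval is \emph{regular} if the extremal is $K$-regular there. In this subsection all constants depend only on $K$.

At regular times, set $w=W^{1/4}$ and
\[
\psi=(\varphi_0-Wgv,\varphi_1,\varphi_2,\varphi_3),\qquad\rho=\|\psi\|,\qquad V=\psi_1\psi_2-\psi_0\psi_3 .
\]
The function $V$ is modeled on the pairing of state and adjoint in Fuller's problem. We have
\begin{equation}
\label{compare}
\big|\rho-\|\varphi\|\big|\le Kw,\qquad |V|\le2\rho^5 .
\end{equation}
By \eqref{chain},
\[
\psi_0'=\psi_1+E_0,\quad\psi_1'=\psi_2,\quad\psi_2'=\psi_3+E_2,\quad\psi_3'=-\gamma(u-v),
\]
where $|E_0|+|E_2|\le C(|\psi_0|+W)$. For $W>0$, formula \eqref{clip} says that $u-v$ is the projection of $\psi_0/(Wg)$ onto $[-v,1-v]$. Hence, for all $W\ge0$, we have $u=1$ where $\psi_0>KW$ and $u=0$ where $\psi_0<-KW$. Moreover, as long as $\rho\le1$,
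\begin{equation}
\label{virial}
V'=\psi_2^2+\gamma\psi_0(u-v)+\psi_1E_2-\psi_3E_0
\ge\frac{\psi_0^2}{K^2(|\psi_0|+W)}-C(\rho^4+W)\rho ,
\end{equation}
with the convention $0/0=0$.

Suppose that $a=\rho(t)\in(0,1]$ and $a\ge w/K$. The rescaled functions $\Psi_j(\sigma)=a^{j-4}\psi_j(t+a\sigma)$ satisfy, on regular intervals,
\begin{equation}
\label{scaled}
\max_j|\Psi_j(0)|=1,\qquad
|\Psi_j'-\Psi_{j+1}|\le Ca(1+|\Psi_0|)\quad(j\le2),\qquad
\Psi_3'=-\gamma(u-v).
\end{equation}
By Gronwall's inequality, they are uniformly bounded and uniformly Lipschitz on bounded $\sigma$-intervals.

\begin{lemma}
\label{lem:window}
There are $h,\rho_0\in(0,1/2)$ and $c>0$ with the following property. Let $a=\rho(t)\in(0,\rho_0]$ and $a\ge w/K$, and let $[t,t']$ be regular, with $t'\le t+ha$. Then $\rho\le2a$ on $[t,t']$ and, if $W>0$, this interval contains at most four marks. If $t'=t+ha$, then $V(t')-V(t)\ge ca^5$.
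\end{lemma}

\begin{proof}
For small $h$, \eqref{scaled} gives $|\Psi_j|\le2$, hence $\rho\le2a$. If there are five marks, Lemma~\ref{lem:zeros} gives $\|\varphi\|\le Cha$ on $[t,t']$. Evaluating at a mark gives $w\le Cha$, and then \eqref{compare} gives $a\le Cha$. We fix $h$ so small that this is impossible.

Let $t'=t+ha$. Since $|\psi_0|+W\le Ca^4$ on $[t,t']$, \eqref{virial} gives
\[
V(t')-V(t)\ge a^5\Big(c\int_0^h\Psi_0^2\,d\sigma-Ca\Big).
\]
It remains to bound the integral from below for small $a$. If this were impossible, there would be a sequence of solutions of \eqref{scaled} with $a\to0$ and $\int_0^h\Psi_0^2\to0$. A uniform limit of a subsequence would satisfy $\Psi_0\equiv0$ and $\Psi_j'=\Psi_{j+1}$ for $j\le2$. This contradicts $\max_j|\Psi_j(0)|=1$.
\end{proof}

We call $[t,t+h\rho(t)]$ the \emph{window} at $t$.

\begin{lemma}
\label{lem:local}
There are $\rho_1\in(0,\rho_0]$ and $C$ such that the following hold whenever $\cI$ is a regular compact interval of length at most one on which $\rho\le\rho_1$.
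\begin{enumerate}
\item[(i)] If $\cI$ has length one, then $\min_\cI\rho\le w/K$.
\item[(ii)] If $0<W\le1/2$, then $\cI$ contains at most $C\log(1/W)$ marks.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\min_\cI\rho>w/K$. Then finitely many consecutive windows contained in $\cI$ cover at least half of $\cI$. On a window of length $ha$, we have $|V|\le64a^5$, and $V$ increases by at least $ca^5$. So the real fifth root $V^{1/5}$ increases by at least $ca$. Its total increase is thus at least a positive constant independent of $\rho_1$. Since $|V^{1/5}|\le2\rho_1$, this is impossible for small $\rho_1$.

(ii) Take the window at the first time in $\cI$ with $\rho\ge w/K$, and repeat from its right endpoint. Each window has length at least $hw/K$, so the process stops. We truncate the last window if it leaves $\cI$. At a mark, $\psi_0\ge Wg(1-v)\ge W/K^2$, so $\rho>w/K$. Hence the windows contain all the marks in $\cI$.

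Let $\Phi=\arsinh(V/w^5)$. On a complete window of length $ha$, the increase of $\Phi$ is at least
\[
\frac{ca^5}{\sqrt{w^{10}+(64a^5)^2}},
\]
which is bounded below by a positive constant because $w\le Ka$. Outside the windows $\rho\le w/K$, so \eqref{virial} gives $V'\ge-Cw^5$ and $\Phi'\ge-C$. Finally, $|\Phi|\le C\log(1/W)$ on $\cI$. There are therefore at most $C\log(1/W)$ windows, each with at most four marks.
\end{proof}

The next lemma shows that $\rho$ cannot grow without oscillations of the control.

\begin{lemma}
\label{lem:escape}
There is $A>1$ with the following property. Let $a>0$ and $Aw\le a\le1/A$. Let $[t,t']$ be regular, with $\rho(t)=a$, $\rho(t')=Aa$ and $\rho\ge a$ on $[t,t']$. Then $(t,t')$ contains a full interval and an idle interval.
\end{lemma}

\begin{proof}
Suppose that, along a sequence $A\to\infty$, there are examples with no full interval. Then $\psi_0\le KW$ on $[t,t']$, so $\Psi_0\le KA^{-4}$. At the right endpoint $\max_j|\Psi_j|\ge A$, so by \eqref{scaled} the rescaled lengths $(t'-t)/a$ tend to infinity. A subsequence converges locally uniformly on $[0,\infty)$ to a limit with
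\[
\Psi_j'=\Psi_{j+1}\quad(j\le2),\qquad\Psi_0\le0,\qquad\max_j|\Psi_j|\ge1\ \text{ everywhere},
\]
and with $\Psi_3$ Lipschitz. In particular, the zeros of $\Psi_0$ are isolated. On a compact interval where $\Psi_0<0$, the approximating controls are eventually zero, because $W/a^4\to0$. There $\Psi_3'\ge K^{-2}$. Thus $\Psi_0''''\ge K^{-2}$ almost everywhere, which forces $\Psi_0\to+\infty$, a contradiction. If there is no idle interval, the same argument gives $\Psi_0\ge0$ and $\Psi_0''''\le-K^{-2}$, which is again impossible.
\end{proof}

\subsection{Optimal extremals of the reduced model}

We now check that the local analysis applies to every minimizer for the data of Section~\ref{sec:analysis}.

\begin{proposition}
\label{prop:base}
There is $K$ such that, for all small $\beta$, every optimal extremal for $p_\beta$ and $W=0$ has these properties:
\begin{enumerate}
\item[(i)] there is a $K$-regular compact interval of length one in $[0,T-1]$ on which $\|\varphi\|<\rho_1(K)$;
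\item[(ii)] every time at which $\|\varphi\|=0$ is $K$-regular.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the reduced optimality system.} Since $\omega=0$, the subspace $\lambda_3=\lambda_4=0$ is invariant under $F_0$ and $F_1$, and it contains the extremal. On it, put $(x,y,z)=(\nu\lambda_1,\nu\lambda_2,(1-\nu)\lambda_5)$. Writing $f,f_b,f_{bb}$ for $f(b)$ and its derivatives, we have
\begin{equation}
\label{redadj}
x'=\beta f\,(x-y),\qquad y'=-\nu+my-dz,\qquad z'=-(1-\nu)+dz+sf_b\,(x-y).
\end{equation}
Up to the factor $\kappa/(1-\nu)$, the Hamiltonian is
\[
H=\nu i+(1-\nu)b+x(\ell-sf)+y(sf-mi)+dz(i-b).
\]
Differentiation gives
\begin{equation}
\label{phis}
\begin{gathered}
\varphi_0=y,\qquad\varphi_1=-\nu-dz,\qquad\varphi_2=d\big(1+\varphi_1-sf_b(x-y)\big),\\
\varphi_3=d\big[\varphi_2+sf_b(\varphi_1+\alpha_1\varphi_0)-(x-y)\big(sd\,f_{bb}(i-b)+\beta\ell f_b\big)\big].
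\end{gathered}
\end{equation}
Also $\vartheta=\delta d\,sf_b$ and $g=\nu\eta/(\delta\kappa d\,i)$. For $i>0$, these functions and the reduced vector fields are smooth in $(s,i,b,x,y,z,\beta)$, including at $\beta=0$. In these variables, consider the compact set
\[
\widehat\Sigma=\big\{\big(s,b,b,(1+b)^2/s,0,-\nu/d,0\big):(s,b)\in\Sigma\big\}.
\]
On $\widehat\Sigma$ we have $\varphi=0$, $i=b$ and $xsf_b=1$. When we differentiate $\varphi_3$ there, only the derivative of $i-b$ contributes:
\[
\varphi_3'=-d^2xsf_{bb}\,(sf-mb)=2d^2f(b)\Big(\frac s{1+b}-m\Big).
\]
Thus $\gamma=2d^2\delta f(b)$ and $v=\big(s/(1+b)-\alpha_1\big)/\delta$. By Lemma~\ref{lem:const}(iii), $\gamma>0$ and $0<v<1$ on $\widehat\Sigma$. Hence there is $K$ such that the inequalities defining $K$-regularity hold on a neighborhood of $\widehat\Sigma$.

\emph{Step 2: proof of (i).} Take any sequence of optimal extremals with $\beta\to0$, and translate the intervals $\cI$ of Lemma~\ref{lem:plateau} to $[0,1]$. Since $m=sf/i-(\log i)'$, the mean of $m$ over any fixed subinterval tends to $s_0/(1+\bb)\in(\alpha_1,M)$.

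Let $\theta=(1+\max_\cI|(x,y,z)|)^{-1}$. By \eqref{redadj}, the functions $\theta\cdot(x,y,z)$ are uniformly Lipschitz. Along a subsequence they converge uniformly to $(\hat x,\hat y,\hat z)$, and $\theta\to\hat\theta$, with $\hat\theta+\max|(\hat x,\hat y,\hat z)|=1$. If $\hat y\ne0$ somewhere, then eventually $m\equiv\alpha_1$ or $m\equiv M$ on a fixed subinterval, which we have just excluded. So $\hat y\equiv0$. The limits of the last two equations in \eqref{redadj} now give
\[
\hat z=-\hat\theta\nu/d,\qquad \hat x=\hat\theta(1+\bb)^2/s_0 .
\]
The normalization forces $\hat\theta>0$. Hence the extremals converge, uniformly on $\cI$, to the point of $\widehat\Sigma$ with $(s,b)=(s_0,\bb)$. Since the sequence was arbitrary, (i) follows. Evaluating the constant $H$ on $\cI$, we also obtain
\[
H\longrightarrow\ell(1+\bb)^2/s_0-\bb^2=\Hb,
\]
uniformly over optimal extremals.

\emph{Step 3: proof of (ii).} At any time with $\varphi=0$, \eqref{phis} gives
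\[
y=0,\qquad z=-\frac\nu d,\qquad x=\frac{(1+b)^2}s,\qquad i-b=\frac{\beta\ell(1+b)}{2sd}.
\]
Consequently $H=\ell(1+b)^2/s-b^2$ at that time. We know that $H\to\Hb$, that $b$ is bounded, and that $s$ is within $C\sqrt\beta$ of $[s_0,s_1]$. So the distance from these points to $\widehat\Sigma$ tends to zero uniformly, and they are $K$-regular for small $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix $K$, and then $\beta$, so that Propositions~\ref{prop:mono} and~\ref{prop:base} hold. From now on constants may depend on $\beta$.

\emph{Perturbation of the data.} We claim that there are a bounded relative neighborhood $\mathcal O$ of $p_\beta$ in the set of data, and numbers $W_0,\rho_2>0$, with the following properties. For $p\in\mathcal O$ and $0\le W\le W_0$, statement (c) holds and every optimal extremal satisfies:
\begin{enumerate}
\item[(P1)] there is a regular compact interval of length one on which $\rho<\rho_1$;
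\item[(P2)] every time with $\|\varphi\|\le\rho_2$ is regular.
\end{enumerate}
Indeed, let $p_n\to p_\beta$ and $W_n\to0$, and extend all controls by zero to $[0,T+1]$. If $u_n\to u$ weakly-$*$, then the states converge uniformly, and so do the solutions of \eqref{adj} that vanish at the respective final times. The costs converge to $J_0(u)$. Hence the minimum values converge, and any sequence of optimal extremals has a subsequence converging uniformly to an optimal extremal for $p_\beta$ and $W=0$.

Regularity is an open condition. A sequence violating (P1) would therefore contradict Proposition~\ref{prop:base}(i), and a sequence of nonregular times with $\|\varphi\|\to0$ would contradict Proposition~\ref{prop:base}(ii). Weak-$*$ limits of nonincreasing controls are nonincreasing, and $\min J_0>0$, so a sequence violating (c) would contradict Proposition~\ref{prop:mono}. This proves the claim.

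After shrinking, we may assume that
\[
\rho_2<\min\{\rho_1/2,\nu^{1/3}\},\qquad (K+1)W_0^{1/4}<\rho_2/2,
\]
and that the bounds required in Lemma~\ref{lem:zeros} hold on $[0,T]$ with one $K'$ for all $p\in\mathcal O$. Let $\mathcal P$ be the interior of $\mathcal O\cap(0,\infty)^{17}$. It contains data with the seven prescribed values. Since $\mu=0$ and $\Lambda>0$ at $p_\beta$, the stated inequalities for $X(0)$ hold on $\mathcal P$ if $\mathcal O$ is small enough.

\emph{Lower bound.} By (P1) and Lemma~\ref{lem:local}(i), there is a regular time $t_*$ with $\rho(t_*)\le w/K$. By \eqref{compare},
\[
\|\varphi(t_*)\|<\rho_2<\nu^{1/3}\le\|\varphi(T)\|.
\]
Let $t^*$ be the first time after $t_*$ with $\|\varphi\|=\rho_2$. Then $[t_*,t^*]$ is regular by (P2), and $\rho(t^*)\ge\rho_2/2$.

Put $a_n=\rho_2A^{-n}/2$. For each $n\ge0$ with $a_n\ge Aw$, let $\tau_n$ be the last time in $[t_*,t^*]$ at which $\rho=a_n$. These times decrease strictly with $n$, and Lemma~\ref{lem:escape} applies to each $[\tau_n,\tau_{n-1}]$ with $n\ge1$. Any two consecutive such intervals supply a full interval followed by an idle one. If $W=0$, every $n$ is allowed, which proves (b). If $W>0$, the number of allowed $n$ is
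\[
\frac{\log(1/W)}{4\log A}+O(1).
\]
After decreasing $W_0$, this proves the lower bound in (a).

\emph{Upper bound.} Choose $l\le1$, independent of $p\in\mathcal P$ and of $W$, so that Lemma~\ref{lem:zeros} gives $\|\varphi\|\le\rho_2$ on every interval of length at most $l$ that contains five marks. Such an interval is regular by (P2), and $\rho\le\rho_1$ on it by \eqref{compare}. By Lemma~\ref{lem:local}(ii), it contains at most $C\log(1/W)$ marks. Covering $[0,T]$ by $\lceil T/l\rceil$ intervals of length at most $l$ proves the upper bound in (a). \qed

\section{Conclusion}
\label{sec:conc}

The single release time computed in \cite{LST} depends on the data used there. With the same model, cost functional, and clinical and bacterial constants, there is an open set of data on which every optimal policy has a number of campaigns of exact order $\log(1/W)$ for small $W$. On that set, nonincreasing policies lose a factor that can be prescribed in advance. The quadratic cost makes each optimal control continuous, but it gives no bound on the number of campaigns, or on the total variation, that is uniform in $W$.

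The size of $\mathcal P$ and the threshold $W_0$ come from compactness arguments and are not explicit. We do not claim that these data describe an observed outbreak. The logarithmic upper bound is proved on $\mathcal P$ only. Whether it holds for all data, in place of the bound of Proposition~\ref{prop:all}, remains open.

\end{document}
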